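# Short Proofs of Brandt's Theorems on Index Sets of Identifiable Sets

Claude

*Autonomous unpublished manuscript*

We give a short, self-contained proof of Brandt's theorem that every identifiable set of partial recursive functions is included in an identifiable set whose index set is a difference of two $\Sigma_2$ sets, and hence lies in $\Sigma_3\cap\Pi_3$. A single test on finite input sequences yields both the larger set and the bound. An elementary example has an index set that is complete for such differences. Finally, one diagonal argument proves Brandt's two other results: no nonempty identifiable set has a $\Sigma_1$ index set, and an oracle permits the identification of all partial recursive functions exactly if it decides the halting problem.

## Introduction

By Gold (1967), no inductive inference machine identifies all partial recursive (p.r.) functions. Brandt (1986) asked where the sets that can be identified lie in the arithmetical hierarchy. (For total functions see Klette (1976); for the different problem of deciding whether a given family is identifiable see Beros (2014).) Her main result is that every identifiable set has an identifiable superset with index set in $\Sigma_3\cap\Pi_3$. The proof has two parts. A theorem of Blum and Blum (1975) is quoted to replace the given machine by a so-called sharp one, and the limit behaviour of sharp machines is then classified by a quantifier computation.

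We obtain both parts from one observation: a finite input sequence locks a machine on $f$ if and only if one r.e. event happens and another does not. So the first locking sequence can be found in the limit from an enumeration of $f$, which gives the sharp machine. It can also be found with the halting problem from an index of $f$, which gives the bound. No theorem about inductive inference is assumed. Locking sequences and Lemma 1 are due to Blum and Blum (1975). Searching for the first one is also a known technique, which goes back to their work and to Schäfer-Richter (1984) and Fulk (1990). Our contribution here is to read the classification off the same search.

The saving is larger for Brandt's other results. Our example outside $\Sigma_2\cup\Pi_2$ needs no recursion theorem and, unlike hers, is complete for differences of $\Sigma_2$ sets. Our Lemma 2 replaces her three lemmas and her appeal to Blum and Blum's theorem on consistent machines. It adapts the familiar argument that the languages $\mathrm{HALT}\cup\{x\}$ cannot be identified (Osherson, Stob, and Weinstein, 1986). The race between two computations used in it is the classical device for effective inseparability, and a related race occurs in Brandt's Lemma 3.

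## Notations and Definitions

Let $(\phi_i)$ be an acceptable enumeration of the set $\mathbf P$ of unary p.r. functions, and let $\mathrm{Ind}(M)=\{i:\phi_i\in M\}$. Functions are identified with their graphs. We write $\langle\cdot,\cdot\rangle$ for a recursive pairing function and put $\mathrm{HALT}=\{i:\phi_i(i)\downarrow\}$. Besides the $s^m_n$ theorem we use the following textbook facts (Rogers, 1967):

* From $z$ and $k$ one can compute an index $\geq k$ of $\phi_z$ (padding).
* The $\Sigma_2$ sets are the sets r.e. in HALT (Post's theorem).
* $\mathrm{FIN}=\{i:\phi_i\text{ is finite}\}$ is $\Sigma_2$-complete and $\mathrm{TOT}=\{i:\phi_i\text{ is total}\}$ is $\Pi_2$-complete. Completeness always refers to many-one reducibility.

An **enumeration** of $f$ is an infinite sequence over $\mathbf N^2\cup\{*\}$ whose pairs are exactly those of $f$. Let $c_0,c_1,\ldots$ be an effective list of the set $E$ of nonempty finite sequences over $\mathbf N^2\cup\{*\}$. We write $c\cdot c'$ for concatenation, $c\leq c'$ if $c$ is an initial segment of $c'$, and $c\subseteq f$ if all pairs in $c$ belong to $f$.

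An **inductive inference machine** (INM) is a recursive map $c\mapsto m[c]$ from $E$ to $\mathbf N$. An **$A$-INM** is such a map recursive in the oracle $A$. Brandt allows a machine to interleave its infinitely many inputs and outputs freely, but this makes no difference. Put the outputs in a queue and release one per input, repeating the previous one (initially 0) when the queue is empty. Convergence and limits are unchanged.

We say that $m$ **converges to $z$** on an enumeration if $m[c]=z$ for almost all of its initial segments $c$. It converges **correctly** if moreover $\phi_z$ extends the enumerated function. The machine **identifies** $f\in\mathbf P$ if it converges correctly on every enumeration of $f$. The set of these $f$ is $M_m$, and a set is **identifiable** if it equals $M_m$ for some INM $m$.

An INM is **sharp** if, for each $f\in\mathbf P$, all enumerations of $f$ have the same one of three outcomes: correct convergence, incorrect convergence, or divergence. A sharp INM is **strong** if the second outcome occurs for no $f\in\mathbf P$, and **weak** if the third occurs for none. The sets $M_m$ of such machines are called **sharply**, **strongly**, and **weakly identifiable**, respectively.

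Fix $m$. A sequence $c$ is **refuted** by $f$ if $m[c']\neq m[c]$ for some $c'$ with $c\leq c'\subseteq f$. It is a **lock** for $f$ if $c\subseteq f$ and $c$ is not refuted by $f$. A lock $c$ is **correct** if $f\subseteq\phi_{m[c]}$. The **first** lock is the one that comes first in the list $(c_k)$. Convergence, identification, and locks make sense for arbitrary maps $m:E\to\mathbf N$.

## The Upper Bound

**Lemma 1** (Blum and Blum). *Let $m:E\to\mathbf N$ be any map and let $f\in\mathbf P$. If $c$ is a lock for $f$, then $m$ converges to $m[c]$ on some enumeration of $f$. If $f$ has no lock, then $m$ diverges on some enumeration of $f$. Hence every $f\in M_m$ has a lock, and all its locks are correct.*

*Proof.* Let $a_0,a_1,\ldots$ enumerate $f$. For the first claim take the enumeration $c\cdot a_0\cdot a_1\cdots$. If there is no lock, every $c\subseteq f$ is refuted. Start with $a_0$, extend within $f$ so that the value of $m$ changes, append $a_1$, extend so that the value changes again, and so on. The result enumerates $f$, and $m$ diverges on it. ∎

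For an INM $m$ put
$$M_m^*=\{f\in\mathbf P: f\text{ has a lock, and its first lock is correct}\}.$$
We can now prove the main theorem.

**Theorem 1.** (a) *For every INM $m$, the set $M_m^*$ includes $M_m$, is sharply identifiable, and has an index set that is a difference of two $\Sigma_2$ sets.*

(b) *If $m$ is sharp, then $M_m=M_m^*$. If $m$ is strong, then $\mathrm{Ind}(M_m)\in\Sigma_2$, and if $m$ is weak, then $\mathrm{Ind}(M_m)\in\Pi_2$.*

*Proof.* (a) The inclusion holds by Lemma 1.

We first search for the first lock from an enumeration. By padding, choose a recursive $p$ with $p(k)\geq k$ and $\phi_{p(k)}=\phi_{m[c_k]}$. After $n$ inputs, with $u$ the set of pairs read, let $k_n$ be the least $k<n$ such that
$$c_k\subseteq u,\quad\text{and no }j<n\text{ satisfies }c_k\leq c_j\subseteq u\text{ and }m[c_j]\neq m[c_k].$$
Put $k_n=n$ if there is no such $k$. The machine $m'$ outputs $p(k_n)$.

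On any enumeration of $f$, a fixed $k$ passes this test for all large $n$ if $c_k$ is a lock for $f$, and fails it for all large $n$ otherwise. So if $c_k$ is the first lock, $m'$ converges to $p(k)$. If there is no lock, then $p(k_n)\geq k_n\to\infty$ and $m'$ diverges. Thus $m'$ is sharp and $M_{m'}=M_m^*$.

We now make the same search from an index $i$. The relations "$c\subseteq\phi_i$" and "$c$ is refuted by $\phi_i$" are r.e., so HALT decides whether $c$ is a lock for $\phi_i$. Using HALT, search for the first lock $c$, and afterwards for a pair in $\phi_i-\phi_{m[c]}$. Let $U$ be the set of $i$ for which the first search ends, and $V$ the set of $i$ for which both end. These sets are r.e. in HALT, hence in $\Sigma_2$, and
$$\mathrm{Ind}(M_m^*)=U-V.$$

(b) For a sharp machine, one enumeration determines the outcome on all. By Lemma 1, the outcome for $\phi_i$ is therefore divergence if $i\notin U$, incorrect convergence if $i\in V$, and correct convergence if $i\in U-V$. Hence $M_m=M_m^*$. If $m$ is strong then $V=\emptyset$, and if $m$ is weak then $U=\mathbf N$. ∎

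Since $\Sigma_3\cap\Pi_3$ contains the $\Sigma_2$ sets and is closed under differences, we obtain:

**Corollary.** *Every sharply identifiable set has its index set in $\Sigma_3\cap\Pi_3$, and every identifiable set is included in a sharply identifiable set.*

The next theorem shows that the bound for sharply identifiable sets is exact.

**Theorem 2.** *There is a sharply identifiable set $M$ whose index set is complete for differences of $\Sigma_2$ sets. In particular, $\mathrm{Ind}(M)\in(\Sigma_3\cap\Pi_3)-(\Sigma_2\cup\Pi_2)$.*

*Proof.* Let $g(2\langle j,x\rangle+1)=0$ if $\phi_j(x)\downarrow$, and let $g$ be undefined elsewhere. Let $m$ output an index of $u\cup g$, computed from the set $u$ of pairs with even first component read so far (or 0 if $u$ is not a function). On an enumeration of $f$, this machine converges exactly if $f$ is defined at only finitely many even numbers. The limit is then correct exactly if the restriction of $f$ to the odd numbers is included in $g$. So $m$ is sharp, and Theorem 1 applies to $M=M_m$.

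Let $f_{i,j}$ have the value 0 on
$$\{2x:\phi_i(x)\downarrow\}\ \cup\ \{2\langle j,x\rangle+1:x\in\mathbf N\}$$
and be undefined elsewhere. An index of $f_{i,j}$ is computable from $i$ and $j$, and $f_{i,j}\in M$ if and only if $i\in\mathrm{FIN}$ and $j\in\mathrm{TOT}$. Given $X,Y\in\Sigma_2$, reduce $X$ to FIN and $\overline Y$ to TOT. Together these maps reduce $X-Y$ to $\mathrm{Ind}(M)$. As every $\Sigma_2$ set and every $\Pi_2$ set is such a difference, $\mathrm{Ind}(M)$ is in neither class. ∎

*Remark.* Brandt's own example $S\cup L$ can also be treated briefly. Here $L$ consists of the p.r. functions with a total, eventually constant extension omitting the value 1. The set $S$ consists of the p.r. $f$ that take the value 1 and satisfy $f\subseteq\phi_x$ for the least $x$ with $f(x)=1$. Her machine outputs the least $x$ such that $(x,1)$ has been read. Until there is one, it outputs the first index that fits the data in an effective list of the total members of $L$. This machine is sharp and identifies exactly $S\cup L$.

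The function $x\mapsto x+2$ restricted to $\mathrm{Dom}(\phi_i)$ lies in $S\cup L$ exactly if $i\in\mathrm{FIN}$. Given $j$, the recursion theorem effectively provides an $e$ with $\phi_e(e)=1$ and $\phi_e(e+1+x)=0\Leftrightarrow\phi_j(x)\downarrow$ for all $x$. The function that is undefined below $e$, is 1 at $e$, and is 0 above $e$ lies in $S\cup L$ exactly if $j\in\mathrm{TOT}$. So $\mathrm{Ind}(S\cup L)\notin\Sigma_2\cup\Pi_2$.

## The Lower Bound

The following lemma is stated for arbitrary maps, so that it also covers machines with oracles.

**Lemma 2.** *If a map $m:E\to\mathbf N$ identifies every p.r. extension of some finite function $u$, then $\mathrm{HALT}\leq_T m$.*

*Proof.* Choose $b$ greater than all elements of $\mathrm{Dom}(u)$. Extend $u$ to a p.r. function $d$ as follows. For $x=b+\langle z,i\rangle$, compute $\phi_z(x)$ and $\phi_i(i)$ in alternate steps, and put
$$d(x)=\begin{cases}\phi_z(x)+1&\text{if }\phi_z(x)\text{ halts first},\\ 0&\text{if }\phi_i(i)\text{ halts first}.\end{cases}$$
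At all remaining arguments $d$ is undefined.

By Lemma 1, $d$ has a correct lock $c$. By lengthening $c$ we may assume that it lists all pairs of $u$. Now fix $z=m[c]$, so that $d\subseteq\phi_z$. For any $i$ and $x=b+\langle z,i\rangle$, the computation of $\phi_z(x)$ cannot halt first, since this would give $d(x)\neq\phi_z(x)$. Consider the input
$$c\cdot(x,0)\cdot *\cdot *\cdots.$$

If $i\in\mathrm{HALT}$, then $d(x)=0$. The input stays within $d$, so $m$ keeps the value $z$ from $c$ on.

If $i\notin\mathrm{HALT}$, then $\phi_z(x)$ and $d(x)$ are undefined. The input enumerates a finite function that extends $u$ and is not included in $\phi_z$. Since $m$ identifies this function, it must abandon $z$.

Thus
$$i\notin\mathrm{HALT}\iff\exists n\ \ m[\,c\cdot(b+\langle z,i\rangle,0)\cdot *^n\,]\neq z.$$
The complement of the r.e. set HALT is therefore r.e. in $m$, and so $\mathrm{HALT}\leq_T m$. ∎

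**Theorem 3.** *No identifiable set includes a nonempty set $M'\subseteq\mathbf P$ with $\mathrm{Ind}(M')\in\Sigma_1$.*

*Proof.* The Rice–Shapiro theorem (Rogers, 1967) says that if $\mathrm{Ind}(M')$ is r.e., then a p.r. function lies in $M'$ exactly if one of its finite subfunctions does. So $M'$ contains all p.r. extensions of some finite function. By Lemma 2, an INM identifying them would make HALT recursive. ∎

As Brandt notes, $\Pi_1$ is attained. The machine that always outputs a fixed index of the zero function identifies exactly the p.r. functions without a nonzero value, and their index set is in $\Pi_1$.

## Inference Machines with Oracles

**Theorem 4.** *There is an $A$-INM identifying every p.r. function if and only if $\mathrm{HALT}\leq_T A$.*

*Proof.* If $m$ is such a machine, Lemma 2 with $u=\emptyset$ gives $\mathrm{HALT}\leq_T m\leq_T A$.

For the converse we use Brandt's machine. With the oracle HALT, output the least $i$ such that $\phi_i$ contains the pairs read so far (or 0 if they do not form a function). On any enumeration of $f\in\mathbf P$, the outputs converge to the least $i$ with $f\subseteq\phi_i$. ∎
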